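# Learning quantum states without memorization: accuracy is a staircase in the size of the quantum hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic generalization bounds certify a learner when its hypothesis carries little information about the training sample. We determine the best accuracy that such learners can reach in probably approximately correct (PAC) learning of $n$-qubit states. The learner receives $m$ random measurement operators and $N$ copies of the state. It outputs a classical and a quantum hypothesis, which are used to predict the outcome probability of one fresh measurement.

Fix an integer $k\ge0$ and a bounded Lipschitz loss. Suppose that the quantum hypothesis has at most $(k+1)n-C$ qubits, and that the worst-case risk beats the minimax risk of estimating a coin's bias from $k$ tosses by a fixed margin. We prove that on some instance the mutual information $I$ between the sample and the classical hypothesis satisfies $mI+N=\Omega(2^{n/2})$. The constants depend only on $k$, the loss and the margin. Conversely, $kn$ qubits suffice to come within any fixed margin of the $k$-toss risk, with $N=m$ and total information $O(n^2/m)$, once $m$ exceeds a constant multiple of $n$. For learners with polynomially many samples and $o(m)$ information, the optimal root-mean-square error therefore tends to exactly $1/(2+2\sqrt k)$ throughout the range from $kn$ to $(k+1)n-\omega(1)$ qubits.

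The proof simulates one-way classical-quantum protocols for a constant number of hidden matchings by classical non-adaptive query algorithms. The simulation loses only an additive constant in the number of qubits.

## 1 Introduction

A learner whose output depends weakly on its training sample cannot overfit. Xu and Raginsky [XR17] quantified this by bounding the generalization error in terms of $\sqrt{I(S;W)/m}$, where $S$ is a sample of size $m$ and $W$ is the hypothesis. Caro, Gur, Rouzé, Stilck França and Subramanian [CGR+24] extended the bound to learners that process quantum data and output a quantum register alongside $W$. Later work refined their result using other divergences and related it to privacy [WDH25, DWH26, ZSL26].

The first application in [CGR+24] is Aaronson's problem of PAC learning an $n$-qubit state [Aar07], for which $O(n)$ examples suffice at constant accuracy. The learner analyzed there has no quantum hypothesis, and the bound is applied only after conditioning on half of the sample. This leaves two questions. Is there any accurate learner with polynomially many samples to which the bound applies without conditioning? And does the quantum hypothesis, which the framework permits, make a difference?

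We show that the size of the quantum hypothesis decides the answer, and we find the dependence exactly.

### 1.1 Main results

#### 1.1.1 The learning problem

Let $d=2^n$. An instance consists of a state $\rho$ on $\mathbb C^d$ and a distribution $P$ over effects $0\le E\le\mathbb 1$. The learner receives $S=(E_1,\dots,E_m)\sim P^m$ and $N$ copies of $\rho$, which it may measure jointly. It outputs a classical hypothesis $W$ of unrestricted length and a quantum register $\mathrm{hyp}$ of dimension $D$.

Given a fresh $E\sim P$, a measurement of $\mathrm{hyp}$ that depends on $(W,E)$ produces a prediction $a$. The risk is the expectation of $\ell(a,\operatorname{Tr}[E\rho])$. Throughout, the loss $\ell:[0,1]^2\to[0,1]$ is 2-Lipschitz in each argument and vanishes on the diagonal. The absolute and squared losses both qualify.

Our benchmark is the minimax risk $R_k$ of estimating the bias of a coin from $k$ tosses. It is the risk achieved by measuring $E$ on $k$ copies of $\rho$ itself. For the squared loss, $R_k=1/(2+2\sqrt k)^2$ [HL50].

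#### 1.1.2 Lower and upper bounds

**Theorem 1** (Informally stated; see Theorem 4.8). *Fix $k\ge0$ and $\varepsilon>0$. There is $c=c(k,\varepsilon,\ell)>0$ such that every learner with $D\le c\,d^{k+1}$ and worst-case risk at most $R_k-\varepsilon$ satisfies, on some instance,*
$$m\,I(S;W)+N\ge c\sqrt d .$$

Only the classical hypothesis is charged here. The quantum register may even be prepared with full knowledge of $\rho$ and $P$.

For $[0,1]$-valued losses, with the sub-gaussian parameter supplied by Hoeffding's lemma, the bound of [CGR+24, Corollary 3] contains the term $\sqrt{I(S;W)/2m}$. For a learner as in Theorem 1, this term can stay below 1 on all instances only if $m^2+N=\Omega(2^{n/2})$.

The next result shows that the threshold $R_k$ and the exponents $k+1$ and $1/2$ in Theorem 1 are optimal.

**Theorem 2** (Informally stated; see Theorem 5.1). *Fix $k$ and $\varepsilon$, and let $N=m\ge Cn$ for a sufficiently large constant $C$.*

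1. *Risk $R_k+\varepsilon$ is achievable with $D=d^k$ and $I(S;W,\mathrm{hyp})=O(n^2/m)$.*
2. *Risk $\varepsilon$ is achievable with $D=1$ and $I(S;W)=O(n^2\sqrt d/m)$.*

**Corollary 3** (Informally stated; see Corollary 5.2). *Fix $k$. Consider learners with $m=o(2^{n/4})$, $N=o(2^{n/2})$ and worst-case information $I(S;W,\mathrm{hyp})=o(m)$. For every budget between $kn$ and $(k+1)n-\omega(1)$ hypothesis qubits, their optimal worst-case risk tends to $R_k$ as $n\to\infty$.*

For the squared loss, the first steps are as follows.

| Qubits in the hypothesis | Optimal limiting root-mean-square error |
|---|---|
| $0$ to $n-\omega(1)$ | $1/2$, the error of always guessing $1/2$ |
| $n$ to $2n-\omega(1)$ | $1/4$ |
| $2n$ to $3n-\omega(1)$ | $1/(2+2\sqrt2)\approx0.207$ |
| $3n$ to $4n-\omega(1)$ | $1/(2+2\sqrt3)\approx0.183$ |

In this regime, $2.99n$ qubits are asymptotically no more useful than $2n$ qubits. No encoding into either number of qubits does better than storing two copies of a fitted state.

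#### 1.1.3 Applications to communication

Theorem 1 rests on a statement about one-way protocols. In hidden matching, Alice holds $2h$ signs and Bob holds a signed matching. Together their inputs encode one bit, which Bob can read with good probability from a message of $\log_2(2h)$ qubits. We use a variant in which a fixed small fraction of Bob's signs are random.

**Theorem 4** (Informally stated; see Theorem 4.3). *Fix $r$ and $k$, and take $r$ independent hidden matchings encoding $z\in\{\pm1\}^r$. Suppose that Alice sends $o(\sqrt h)$ classical bits and a quantum register of dimension $o(h^{k+1})$. Then Bob's output can be simulated, up to total variation $o(1)$, by a classical randomized algorithm that reads at most $k$ bits of $z$ non-adaptively.*

For each fixed $k\ge1$, this gives a partial Boolean function that has a one-way protocol with $k\log_2(2h)$ EPR pairs and $O(\log h)$ bits. After a constant number of those pairs are removed, every one-way protocol needs $\Omega(\sqrt h)$ bits (Corollary 5.3).

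### 1.2 Discussion and outlook

**Scope.** The case $k=0$, $D=1$ shows that the conditioning in [CGR+24, Section 5.1] cannot be avoided by choosing a better classical hypothesis. We do not rule out conditional information bounds, and we do not claim that accurate learners overfit. The learner obtains its labels by measuring copies of $\rho$, and a prediction may consume the quantum hypothesis. Computational cost is ignored, and the hard effects have descriptions of length exponential in $n$.

**Growing $k$.** One step of the proof is a compactness argument, so the constant $c$ is not explicit and $k$ must be fixed.

**Open Problem 1.** How fast can $k$ grow with $n$ before the staircase disappears?

**Succinct measurements.** If the effects have short descriptions, then $I(S;W)\le m\cdot\operatorname{poly}(n)$ automatically, so Theorem 1 cannot hold as stated.

**Open Problem 2.** Determine the trade-off between risk, information and hypothesis size for effects given by polynomial-size circuits.

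## 2 Technical overview

### 2.1 From classical to quantum: comparison with earlier work

**Information lower bounds.** That accurate learning can force $I(S;W)$ to be large is known for proper learning of thresholds [BMN+18], cluster identification [BBF+21] and convex optimization [Liv23]. The closest result is that of Feldman, Kornowski and Lyu [FKL25], who prove a trade-off of the form $m\,I(S;W)=\Omega(\text{dimension})$ for Gaussian clusters. Khanal and Rivas [KR26] compute an exact information cost for cyclic thresholds and approach it with a quantum algorithm. All of these works concern classical hypotheses.

The passage from information about the population to information about the sample (Lemma 4.7) is in the spirit of [FKL25]. Its proof combines ideas from [ALPC19] and [BÖ21] with a quantum Fisher information estimate. Our main contribution is to determine what the additional quantum register can do.

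**Hidden matching.** The problem and its classical $\Omega(\sqrt h)$ lower bound come from [BJK04, GKK+07]. Arunachalam and Girish [AG23] studied the parity of $k$ instances. They showed that $\tilde O(k\log h)$ EPR pairs make it easy, whereas $O(k)$ entangled qubits leave a one-way cost of $\Omega(k\sqrt h)$. For fixed $k$ and our variant, Corollary 5.3 narrows this logarithmic factor to an additive constant. Their result, unlike ours, allows $k$ to grow.

**Lifting.** Mande, Sanyal and Sherif [MSS22] relate one-way communication to non-adaptive queries. With the inner product gadget, they treat quantum protocols for total functions and deterministic protocols for partial functions. Wu, Yang and Yao [WYY25] relate hybrid classical-quantum protocols to decision trees and approximate degree, up to constant factors. The staircase needs the exact number of classical queries and the whole output distribution, and we know of no earlier simulation of quantum messages that provides these. The conclusion of Theorem 4 resembles the nonnegative junta decomposition of classical protocols in [GLM+16].

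### 2.2 Proof overview

Average Bob's measurement over his input, keeping Alice's input fixed. Expand the result around the distribution in which all of Bob's signs are random. This gives one matrix for each set of matchings, describing their joint influence on the output. We call these matrices *letters*.

The analytic step concerns products of letters. Each time a product involves a new matching, its approximate rank drops by a factor of order $h$. Starting from rank $D\ll h^{k+1}$, a product that involves $k+1$ matchings must have small operator norm. This fails with probability only $e^{-\Omega(\sqrt h)}$ over Alice's input, so it survives conditioning on a classical message with little information.

The algebraic step considers the limit in which those products vanish. The letters that involve a given matching generate an ideal, and the support of this ideal is a projection that commutes with every letter. These projections commute with each other, and any $k+1$ of them multiply to zero. Measuring them selects at most $k$ matchings, and the output depends only on those.

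Finally, we build a learning problem whose test effect consists of many matchings. Their hidden bits are independent tosses of a coin whose bias is nearly $\operatorname{Tr}[E\rho]$. A predictor that reads $k$ of the bits cannot beat $R_k$.

## 3 Preliminaries and Notation

Logarithms are natural unless marked otherwise. We write $\|A\|$, $\|A\|_1$ and $\|A\|_2$ for the operator, trace and Frobenius norms, and $|v|$ for the Euclidean norm. For a real random variable, $\|X\|_{L_q}=(\mathbb E|X|^q)^{1/q}$. Relative entropy is $\mathrm{KL}(\cdot\|\cdot)$ and von Neumann entropy is $H$.

We use the following standard facts.

**(F1) Concentration** [BLM13, Theorem 6.10, after integrating the tail]. Let $F$ be a seminorm on $\mathbb R^s$ with $F(\alpha)\le\Lambda|\alpha|$. For $u$ uniform on $\{\pm1\}^s$ and $q\ge1$,
$$\|F(u)\|_{L_q}\le\mathbb EF(u)+C\sqrt q\,\Lambda ,$$
where $C$ is universal.

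**(F2) Gaussian log-Sobolev inequality** [BLM13, Theorem 5.4]. Under the standard Gaussian measure, a smooth bounded $f\ge0$ satisfies
$$\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef\le\tfrac12\,\mathbb E\big[|\nabla f|^2/f\big],$$
with the convention $0/0=0$.

**(F3) Entropy inequalities.** For independent classical variables $X_1,\dots,X_m$ and a classical or quantum system $Q$,
$$\sum_iI(X_i;Q)\le I(X;Q)\le\sum_iI(X_i;Q\mid X_{-i}),\qquad I(X;Q)\le\log\dim Q .$$
States satisfy Pinsker's inequality $\mathrm{KL}(\sigma\|\sigma')\ge\frac12\|\sigma-\sigma'\|_1^2$, as well as
$$\mathrm{KL}(\sigma\|\sigma')\ge-2\log\operatorname{Tr}[\sqrt\sigma\sqrt{\sigma'}]\ge\|\sqrt\sigma-\sqrt{\sigma'}\|_2^2 .$$

**(F4) Change of measure.** If $\Pr[x\in\mathsf B_w]\le e^{-t}$ for each fixed $w$, then $\Pr[x\in\mathsf B_W]\le(I(x;W)+\log2)/t$. This is data processing applied to the indicator of the event.

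**(F5) Bessel's inequality.** Let $\chi_j$ be real orthonormal random variables, let $A$ be a random matrix, and put $A_j=\mathbb E[\chi_jA]$. Then $\sum_jA_j^\dagger A_j\le\mathbb E[A^\dagger A]$ and $\sum_jA_jA_j^\dagger\le\mathbb E[AA^\dagger]$.

**(F6) Minimax theorem.** Let $\hat p$ range over randomized $[0,1]$-valued estimators based on $k$ independent Bernoulli$(p)$ variables, and let $\pi$ range over priors on $[0,1]$. Then
$$R_k:=\min_{\hat p}\max_p\mathbb E\,\ell(\hat p,p)=\sup_\pi\min_{\hat p}\mathbb E_{p\sim\pi}\mathbb E\,\ell(\hat p,p).$$

To track approximate rank, we use the $K$-functional from interpolation theory. For a $D\times D$ matrix $A$ and $t>0$, let
$$\|A\|_{(t)}=\min_{A=A'+A''}\big(\|A'\|+t^{-1/2}\|A''\|_2\big).$$
This is a norm, and the following properties are immediate:
$$\|A\|_{(t)}\le\|A\|\ \text{ with equality if }t\le1,\qquad\|BA\|_{(t)}\le\|B\|\|A\|_{(t)},\qquad\|\mathbb 1\|_{(t)}\le\sqrt{D/t}.\tag{3.1}$$
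For a random matrix, we abbreviate $\|A\|_{t,q}=\big\|\,\|A\|_{(t)}\big\|_{L_q}$.

## 4 Framework and main result

### 4.1 Learners and hidden matchings

**Definition 4.1** (Learner). An $(m,N,D)$-learner receives $S\sim P^m$ and $\rho^{\otimes N}$. Given $S=s$, it applies an instrument with POVM $\{M_s(w)\}_w$ to the copies. This produces $W$ and a $D$-dimensional register $\mathrm{hyp}$. For every $(w,E)$, the learner also specifies a measurement on $\mathrm{hyp}$ with outcome $a\in[0,1]$. Its risk on $(\rho,P)$ is $\mathbb E\,\ell(a,\operatorname{Tr}[E\rho])$, where $E\sim P$ is independent of the training.

These are the learners of [CGR+24]. The test effect is independent of both parts of the hypothesis, as in [WDH25]. The difference between the risk and the expected loss on a random training effect is at most
$$\frac1m\sum_i\sqrt{I(E_i;W,\mathrm{hyp})/2}\le\sqrt{I(S;W,\mathrm{hyp})/2m}.\tag{4.1}$$
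This follows from Pinsker's inequality and (F3), as in [BZV20].

**Definition 4.2** (Hidden matching). Fix $\eta\in(0,1)$ and put $b=\lceil\eta h\rceil$. We identify an $h\times h$ signed permutation matrix $G$ with a bipartite perfect matching whose edges carry signs. Let $\nu_0$ be the uniform distribution on these matrices.

For $x=(u,v)\in\{\pm1\}^h\times\{\pm1\}^h$ and $z\in\{\pm1\}$, define $\nu_{x,z}$ as follows. Choose a uniform perfect matching and a uniform set of $h-b$ of its edges. On each chosen edge $(j,l)$, *plant* the sign $G_{jl}=zu_jv_l$. Give the other $b$ edges independent uniform signs.

For uniform $x$, and for every $G$ in the support of $\nu_{x,z}$, we have
$$\mathbb E_x\,\nu_{x,z}=\nu_0,\qquad\big|u^{\mathsf T}Gv/h-z\big|\le2b/h.\tag{4.2}$$
The observable
$$O(G)=\begin{pmatrix}0&G\\G^{\mathsf T}&0\end{pmatrix}$$
has eigenvalues $\pm1$. Its expectation in the unit vector $x/\sqrt{2h}$ is $u^{\mathsf T}Gv/h$.

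**Protocols.** In a protocol on $r$ blocks, $x=(x^1,\dots,x^r)$ is uniform on $\{\pm1\}^{2hr}$. Bob receives a classical random variable $W$ correlated with $x$, and an arbitrary state $\sigma(x,W)$ of dimension $D$. For a string $z\in\{\pm1\}^r$, he also receives matrices $G^i\sim\nu_{x^i,z_i}$, drawn independently given $(x,W)$. He measures a POVM $\{B_a(W,G)\}_{a\in\mathsf A}$, where $\mathsf A$ is finite. The *output kernel* $K(a\mid z)$ is the law of his outcome.

A *$k$-query kernel* is a kernel of the form
$$\sum_{T\subseteq[r],\,|T|\le k}\mu_T\,K_T(a\mid z_T),$$
where $\mu$ is a probability distribution that does not depend on $z$, and each $K_T(\cdot\mid z_T)$ is a probability distribution. These kernels form a compact convex set. Two kernels are *$\varepsilon$-close* if their total variation distance is at most $\varepsilon$ for every $z$.

### 4.2 Simulating quantum messages by classical queries

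**Theorem 4.3** (Simulation). *For all $r\ge1$, $k\ge0$, $\eta,\varepsilon\in(0,1)$ and finite $\mathsf A$, there is $c>0$ with the following property. If*
$$D\le c\,h^{k+1}\qquad\text{and}\qquad I(x;W)\le c\sqrt h,$$
*then the output kernel is $\varepsilon$-close to a $k$-query kernel.*

We begin with a moment bound, whose proof is in Appendix A.

**Lemma 4.4.** *Let $A(G)$ be a $D\times D$ matrix function with $\|A(G)\|\le M$ for all $G$. Define*
$$(\mathsf T_zA)(x)=\mathbb E_{\nu_{x,z}}A-\mathbb E_{\nu_0}A .$$
*For $t>0$ and $q\ge\max\{2,\log D\}$,*
$$\|\mathsf T_zA\|_{t/h,\,q}\le C_\eta\big(\|A\|_{t,q}+Mq/\sqrt h\big).$$
*Here $x$ is uniform on the left, $G\sim\nu_0$ on the right, and $C_\eta$ depends only on $\eta$.*

Fix a value $w$ of the classical message. For $a\in\mathsf A$, $V\subseteq[r]$ and $\zeta\in\{\pm1\}^V$, define the *letter* $Z_{a,V,\zeta}(x)$ as follows. Start from $B_a(w,\cdot)$, apply $\mathsf T_{\zeta_i}$ in each block $i\in V$, and apply $\mathbb E_{\nu_0}$ in every other block.

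A letter is Hermitian, has norm at most $2^r$, and depends only on $(x^i)_{i\in V}$. We call $V$ its *support*. Expanding $\mathbb E_{\nu_{x^i,z_i}}=\mathbb E_{\nu_0}+\mathsf T_{z_i}$ in each block gives
$$B^z_a:=\mathbb E[B_a(w,G)\mid x,z]=\sum_{V\subseteq[r]}Z_{a,V,z_V}.\tag{4.3}$$
For each $z$, these matrices form a POVM.

A *word* is a product of letters, and its support is the union of their supports. A word is *wide* if its support has more than $k$ elements.

**Lemma 4.5** (Wide words are small). *For every wide word $Y$ of length at most $L$ and every $q\ge\max\{2,\log D\}$,*
$$\big\|\,\|Y(x)\|\,\big\|_{L_q}\le C_{r,\eta,L}\Big(\sqrt{D/h^{k+1}}+q/\sqrt h\Big).$$

*Proof.* Put $t_j=h^{k+1-j}$ and $\Delta=\sqrt{D/h^{k+1}}+q/\sqrt h$. We show by induction on the length that every word $Y$ with support $U$ satisfies
$$\|Y\|_{t_{|U|},q}\le C\Delta ,$$
where $C$ depends only on $r$, $\eta$ and the length. For a wide word we have $t_{|U|}\le1$, so the lemma then follows from (3.1). The empty word satisfies the claim, again by (3.1).

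Consider $ZY$, where $Z=Z_{a,V,\zeta}$, and write $V\setminus U=\{i_1,\dots,i_e\}$. Apply to $B_a(w,\cdot)$ all the operations that define $Z$, except those in blocks $i_1,\dots,i_e$. Multiply the result on the right by $Y$, and call the product $A_0$. It is a function of $(x^i)_{i\in U}$ and $G^{i_1},\dots,G^{i_e}$. By (3.1),
$$\|A_0\|_{t_{|U|},q}\le2^r\|Y\|_{t_{|U|},q}.$$
Here and below, all free variables are independent and uniform.

Let $A_j$ be obtained from $A_{j-1}$ by applying $\mathsf T_{\zeta_{i_j}}$ in block $i_j$. Since $Y$ does not depend on the matrices $G^{i_j}$, we have $A_e=ZY$. Every $A_j$ has operator norm at most $2^{rL}$.

The function $A_{j-1}$ does not depend on $x^{i_j}$. We can therefore apply Lemma 4.4 in block $i_j$ with all other variables fixed. Taking the $L_q$ norm over those variables gives
$$\|A_j\|_{t_{|U|+j},q}\le C_\eta\big(\|A_{j-1}\|_{t_{|U|+j-1},q}+2^{rL}q/\sqrt h\big).$$
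Iterating this $e\le r$ times completes the induction. ∎

The next lemma does not involve matchings. Its constants are independent of the size of the matrices.

**Lemma 4.6** (Small wide words force few queries). *For all $r,k,\mathsf A$ and $\varepsilon>0$, there are $L$ and $\delta>0$ with the following property. Let $Z_{a,V,\zeta}$ be Hermitian matrices of norm at most $2^r$ such that the sums $B_a^z=\sum_VZ_{a,V,z_V}$ form a POVM for each $z$. Suppose that every wide word of length at most $L$ has norm at most $\delta$. Then, for every state $\sigma$, the kernel $\operatorname{Tr}[\sigma B_a^z]$ is $\varepsilon$-close to a $k$-query kernel.*

*Proof.* **The exact case.** Suppose first that the letters are bounded self-adjoint operators on a Hilbert space $\mathcal H$, that all wide words vanish, and that the state is a unit vector $\Omega$.

For $T\subseteq[r]$, let $\mathcal K_T$ be the closed span of the ranges of all words whose support contains $T$. Then $\mathcal K_\emptyset=\mathcal H$, and $\mathcal K_T=0$ whenever $|T|>k$. Let $P_i$ be the projection onto $\mathcal K_{\{i\}}$. This subspace is invariant under every letter, and the letters are self-adjoint. Hence $P_i$ commutes with every letter.

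Let $Y$ be a word whose support contains $T$. For any vector $\xi$, we have $P_iY\xi=YP_i\xi\in\mathcal K_{T\cup\{i\}}$. Therefore
$$P_i\mathcal K_T\subseteq\mathcal K_{T\cup\{i\}}\subseteq\mathcal K_T.$$
Taking $T=\{j\}$ shows that $P_i$ and $P_j$ commute. Iterating the inclusion shows that a product of $k+1$ projections $P_i$ with distinct indices vanishes.

It follows that the projections
$$\Pi_T=\prod_{i\in T}P_i\prod_{i\notin T}(\mathbb 1-P_i),\qquad|T|\le k,$$
are mutually orthogonal, sum to $\mathbb 1$, and commute with every letter.

If $i\in V$, then $Z_{a,V,\zeta}=P_iZ_{a,V,\zeta}$. Thus $\Pi_TZ_{a,V,\zeta}=0$ unless $V\subseteq T$, and so $\Pi_TB_a^z$ depends on $z$ only through $z_T$. Consequently
$$\langle\Omega,B^z_a\Omega\rangle=\sum_{|T|\le k}\langle\Pi_T\Omega,B_a^z\,\Pi_T\Omega\rangle$$
is a $k$-query kernel, with weights $\mu_T=|\Pi_T\Omega|^2$.

**Compactness.** Suppose that the lemma fails. For each $j$, take a counterexample with $L=j$ and $\delta=1/j$, and let $\sigma_j$ be its state. On the free unital $*$-algebra generated by self-adjoint letters, define $\varphi_j(Y)=\operatorname{Tr}[\sigma_jY]$, with $Y$ evaluated in the $j$-th counterexample.

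There are countably many words, and $\varphi_j(Y)$ is bounded in $j$ for each of them. A subsequence therefore converges pointwise to a functional $\varphi$. For all elements $Y,Y'$ of the algebra and every letter $Z$, the limit satisfies
$$\varphi(Y^\dagger Y)\ge0,\qquad\varphi(Y^\dagger Z^2Y)\le4^r\varphi(Y^\dagger Y),$$
$$\varphi(Y^\dagger B_a^zY)\ge0,\qquad\sum_a\varphi(Y'^\dagger B_a^zY)=\varphi(Y'^\dagger Y).$$
It also vanishes on all wide words.

Take the quotient and completion of the algebra under $\langle Y',Y\rangle=\varphi(Y'^\dagger Y)$, as in the GNS construction. The letters act by left multiplication as bounded self-adjoint operators, and the $B_a^z$ form POVMs. Wide words act as zero, because a word that contains a wide subword is wide.

The exact case applies with $\Omega$ the class of $\mathbb 1$. So $\varphi(B_a^z)$ is a $k$-query kernel. The kernels $\varphi_j(B_a^z)$ converge to it along the subsequence, which is a contradiction. ∎

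*Proof of Theorem 4.3.* Take $L$ and $\delta$ from Lemma 4.6 for accuracy $\varepsilon/2$. Let $J$ be the number of wide words of length at most $L$. Choose $c_1\in(0,1)$ such that $e\,C_{r,\eta,L}(\sqrt{c_1}+c_1)\le\delta$, and put $q=c_1\sqrt h$.

Let $c\le c_1$. Since $1\le D\le c\,h^{k+1}$, taking $c$ small forces $h$ to be large. We may thus assume that $q\ge\max\{2,\log D\}$ and $Je^{-q}\le e^{-q/2}$.

For fixed $w$, let $\mathsf B_w$ be the set of $x$ for which some wide word of length at most $L$ has norm greater than $\delta$. Lemma 4.5, Markov's inequality and a union bound give $\Pr[x\in\mathsf B_w]\le e^{-q/2}$. By (F4),
$$\Pr[x\in\mathsf B_W]\le\frac{2(c\sqrt h+\log2)}{c_1\sqrt h}\le\frac\varepsilon2$$
when $c$ is small enough.

For every pair $(x,w)$ with $x\notin\mathsf B_w$, Lemma 4.6 applies to the state $\sigma(x,w)$. The output kernel is the average of the resulting kernels over $(x,W)$. Convexity of the set of $k$-query kernels finishes the proof. ∎

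### 4.3 The information lower bound for learning quantum states

**The hard instances.** The construction has four parameters: a power of two $r$, numbers $\eta,\gamma\in(0,1)$, and a prior $\pi$ on $[0,1]$. Put $h=d/(2r)$ and split the $d$ coordinates into $r$ blocks of size $2h$.

For $\theta\in\mathbb R^d$, the unknown state is the pure state
$$|\psi_\theta\rangle=\frac1{\sqrt d}\sum_{j=1}^de^{\mathrm i\phi(\theta_j)}|j\rangle,\qquad\phi(s)=\arg(s+\mathrm i\gamma).$$
The phase $e^{\mathrm i\phi(s)}$ is a smooth approximation to the sign of $s$, and $|\phi'|\le1/\gamma$.

An effect $E\sim P_\theta$ is generated in three steps.

1. Draw $\xi\sim\mathcal N(0,\mathbb 1_d)$ and set $x=\operatorname{sign}(\theta+\gamma\xi)$.
2. Draw $p\sim\pi$, and then independent signs $z_1,\dots,z_r$ with $\Pr[z_i=1]=p$.
3. Draw $G^i\sim\nu_{x^i,z_i}$ independently, and set $E=\frac12\big(\mathbb 1+\bigoplus_iO(G^i)\big)$.

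We take $\theta\sim\mathcal N(0,\mathbb 1_d)$, so that $x$ is uniform.

The label of $E$ is close to $p$. Replacing $\psi_\theta$ by $x/\sqrt d$ changes it by at most $|\psi_\theta-x/\sqrt d|$. By (4.2), the label in the state $x/\sqrt d$ is within $b/h$ of the fraction of positive $z_i$. Hence
$$\mathbb E\,\big|\langle\psi_\theta|E|\psi_\theta\rangle-p\big|\le\Big(\mathbb E\,\big|e^{\mathrm i\phi(\theta_1)}-\operatorname{sign}(\theta_1+\gamma\xi_1)\big|^2\Big)^{1/2}+\frac bh+\frac1{2\sqrt r}.\tag{4.4}$$
The first term does not depend on $d$. It tends to zero as $\gamma\to0$, by dominated convergence.

**Lemma 4.7.** *Every $(m,N,D)$-learner run on this random instance satisfies*
$$I(\theta;W)\le\gamma^{-2}\big(2m\,I(S;W\mid\theta)+4N\big).$$

*Proof.* Mutual information is the supremum over finite quantizations of $W$, and quantizing cannot increase the right-hand side. We may therefore assume that $W$ takes finitely many values.

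Let $\Psi=\psi_\theta^{\otimes N}$ and
$$f_w(\theta)=\Pr[W=w\mid\theta]=\sum_sP_\theta^m(s)\,\langle\Psi|M_s(w)|\Psi\rangle .$$
The sum is finite and each term is smooth in $\theta$. Write $\nabla f_w=\alpha_w+\beta_w$, where $\alpha_w$ comes from differentiating $P_\theta^m$ and $\beta_w$ from differentiating $\Psi$. Summing (F2) over $w$ gives
$$I(\theta;W)\le\mathbb E_\theta\sum_w\frac{|\alpha_w|^2+|\beta_w|^2}{f_w}.\tag{4.5}$$
We bound the two contributions for fixed $\theta$.

*The sample.* Let $\xi^{(1)},\dots,\xi^{(m)}$ be the Gaussian vectors used to generate $S$. Their normalized sum $\bar\xi=m^{-1/2}\sum_i\xi^{(i)}$ is standard Gaussian. The sample depends on $\theta$ only through the vectors $\theta+\gamma\xi^{(i)}$. Differentiating their densities gives
$$\alpha_w=\frac{\sqrt m}{\gamma}\,f_w\,\mathbb E[\bar\xi\mid W=w].$$
A distribution with mean $\mu$ has relative entropy at least $|\mu|^2/2$ with respect to the standard Gaussian. Moreover, $\bar\xi\to S\to W$ is a Markov chain at fixed $\theta$. Hence
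$$\sum_w\frac{|\alpha_w|^2}{f_w}\le\frac{2m}{\gamma^2}I(\bar\xi;W)\le\frac{2m}{\gamma^2}I(S;W).$$

*The copies.* The operators $\bar M(w)=\sum_sP_\theta^m(s)M_s(w)$ form a POVM. Let $\hat n_j$ count the copies that are in the basis state $|j\rangle$, so that $\partial_j\Psi=\mathrm i\phi'(\theta_j)\hat n_j\Psi$. Then
$$(\beta_w)_j=2\phi'(\theta_j)\operatorname{Re}\big[\mathrm i\langle\Psi|\bar M(w)(\hat n_j-N/d)|\Psi\rangle\big],$$
where subtracting $N/d$ has no effect because $\langle\Psi|\bar M(w)|\Psi\rangle$ is real. By Cauchy–Schwarz,
$$(\beta_w)_j^2\le4\gamma^{-2}f_w\,\langle\Psi|(\hat n_j-N/d)\bar M(w)(\hat n_j-N/d)|\Psi\rangle .$$
In the state $\Psi$, the observable $\hat n_j$ has the Binomial$(N,1/d)$ distribution, whose variance is at most $N/d$. Summing over $w$ and $j$ gives $\sum_w|\beta_w|^2/f_w\le4N/\gamma^2$.

Substituting both bounds into (4.5) proves the lemma. ∎

**Theorem 4.8** (Main result). *For every loss $\ell$ as in Section 1.1.1, every $k\ge0$ and every $\varepsilon>0$, there is $c>0$ with the following property. Let $d=2^n$ and $D\le c\,d^{k+1}$. If an $(m,N,D)$-learner has risk at most $R_k-\varepsilon$ on all instances, then there are a pure state $\rho$ and a finitely supported $P$ for which*
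$$m\,I(S;W)+N\ge c\sqrt d .$$

*Proof.* We may assume $\varepsilon<1$. We make the following choices, none of which depends on $d$.

- By (F6), choose $\pi$ whose Bayes risk for $k$ tosses is at least $R_k-\varepsilon/4$.
- Choose $r$ large and $\eta,\gamma$ small, so that (4.4) is at most $\varepsilon/8$ whenever $h\ge1/\eta$.
- Let $\mathsf A\subset[0,1]$ be a finite grid of mesh at most $\varepsilon/8$.
- Let $c_0$ be the constant of Theorem 4.3 for these parameters and accuracy $\varepsilon/5$.

For small $c$, the assumption $1\le D\le c\,d^{k+1}$ implies that $h=d/(2r)$ is an integer, that $h\ge1/\eta$, and that $D\le c_0h^{k+1}$.

Train the learner on $(\psi_\theta,P_\theta)$ with Gaussian $\theta$. Let $(x,p,z,G)$ be the variables that generate the fresh test effect, and round the prediction to $a\in\mathsf A$.

This experiment is a protocol on $r$ blocks. The vector $x$ is uniform, and $\sigma(x,w)$ is the state of $\mathrm{hyp}$ conditioned on $(x,w)$. The pair $(p,z)$ is independent of $(x,W,\mathrm{hyp})$. The matrices $G^i$ are generated from $(x,z)$ with fresh randomness.

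Suppose that $I(x;W)\le c_0\sqrt h$. By Theorem 4.3, the law of $a$ given $z$ is $(\varepsilon/5)$-close to a $k$-query kernel. Given $p$, such a kernel sees at most $k$ independent tosses of a coin with bias $p$. Therefore
$$\mathbb E\,\ell(a,p)\ge R_k-\varepsilon/4-\varepsilon/5 .$$
Undoing the rounding changes the expected loss by at most $\varepsilon/4$. By (4.4), so does replacing $p$ with the true label. The risk averaged over $\theta$ is thus greater than $R_k-\varepsilon$, which contradicts the assumption.

Hence $I(x;W)>c_0\sqrt h$. Since $x$ and $W$ are independent given $\theta$, Lemma 4.7 yields
$$c_0\sqrt{d/(2r)}<I(\theta;W)\le4\gamma^{-2}\big(m\,I(S;W\mid\theta)+N\big).$$
Some value of $\theta$ attains at least the average. The theorem follows once $c\le c_0\gamma^2/(4\sqrt{2r})$. ∎

**Remark 4.9.** The proof uses nothing about $\mathrm{hyp}$ except its dimension and its independence from the test effect given the instance. Its state may be any function of $(\rho,P,S,W)$.

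## 5 Applications

### 5.1 The exact trade-off for PAC learning quantum states

The matching learners use standard ingredients: entropy regularization [ACH+18], uniform stability [BE02], and a Gaussian analogue of the classical descriptions of size about $\sqrt d$ from [Raz99, GS19].

**Theorem 5.1.** *Let $\beta\in(0,1)$ and $N=m\ge8\beta^{-4}\log d$. There are learners with the following guarantees on every instance.*

1. *For each $k\ge0$: $D=d^k$, $W$ is trivial, the risk is at most $R_k+2\beta$, and $I(S;\mathrm{hyp})\le16k\beta^{-4}(\log d)^2/m$.*
2. *$D=1$, the risk is at most $4\beta$, and $I(S;W)\le80\beta^{-6}\sqrt d\,(\log d)^2/m$.*

*Proof.* Measure $\{E_i,\mathbb 1-E_i\}$ on the $i$-th copy to obtain $y_i\in\{0,1\}$ with mean $\operatorname{Tr}[E_i\rho]$. Put $\lambda=\beta^2/(2\log d)$, and let $\hat\sigma$ be the state that minimizes
$$F(\sigma)=\frac1m\sum_i(\operatorname{Tr}[E_i\sigma]-y_i)^2-\lambda H(\sigma).$$
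The minimizer has full rank. First-order optimality and convexity of the squared loss give $F(\sigma)-F(\hat\sigma)\ge\lambda\,\mathrm{KL}(\sigma\|\hat\sigma)$ for every state $\sigma$.

*Stability.* Let $\hat\sigma'$ be the minimizer after one pair $(E_i,y_i)$ is replaced. Each squared-loss term is 1-Lipschitz in trace norm on states. Adding the two optimality inequalities and using Pinsker's inequality gives
$$\|\hat\sigma-\hat\sigma'\|_1^2\le\mathrm{KL}(\hat\sigma\|\hat\sigma')+\mathrm{KL}(\hat\sigma'\|\hat\sigma)\le\frac2{\lambda m}\|\hat\sigma-\hat\sigma'\|_1 .$$
Therefore
$$\|\hat\sigma-\hat\sigma'\|_1\le\frac2{\lambda m},\qquad\mathrm{KL}(\hat\sigma\|\hat\sigma')\le\Gamma:=\frac{16(\log d)^2}{\beta^4m^2}.\tag{5.1}$$

*Accuracy.* Exchanging a training pair with a fresh pair and using (5.1) shows that the expected population squared loss of $\hat\sigma$ exceeds its expected empirical loss by at most $2/(\lambda m)$. Also, $F(\hat\sigma)\le F(\rho)$. Subtracting the population loss of $\rho$ gives
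$$\mathbb E\big(\operatorname{Tr}[E\hat\sigma]-\operatorname{Tr}[E\rho]\big)^2\le\lambda\log d+\frac2{\lambda m}\le\beta^2 .\tag{5.2}$$

*Information.* Suppose that replacing one labelled example changes a learner's output by at most $\Gamma'$ in relative entropy. By convexity, each conditional information in (F3) is then at most $\Gamma'$. So the output has information at most $m\Gamma'$ about the labelled sample, and hence about $S$.

*Part 1.* Output $\hat\sigma^{\otimes k}$. To predict, measure $E$ on each factor and apply a minimax estimator for $k$ tosses. The expected loss against $\operatorname{Tr}[E\hat\sigma]$ is at most $R_k$, so (5.2) bounds the risk by $R_k+2\beta$. By (5.1), the information is at most $mk\Gamma$.

*Part 2.* Let $J=\lceil4/\beta^2\rceil\le5/\beta^2$. The hypothesis $W$ consists of $J$ independent vectors
$$w_j=\sqrt{\hat\sigma}\,g_j+d^{-1/4}g_j',$$
where $g_j$ and $g'_j$ are standard complex Gaussian vectors. Each $w_j$ has covariance $\Sigma=\hat\sigma+d^{-1/2}\mathbb 1$.

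The quantity $\langle w_j|E|w_j\rangle-d^{-1/2}\operatorname{Tr}E$ has mean $\operatorname{Tr}[E\hat\sigma]$ and variance $\operatorname{Tr}[(E\Sigma)^2]\le\|\Sigma\|_2^2\le4$. Predict its average over $j$, clipped to $[0,1]$. By (5.2), the mean absolute error is at most $2\beta$, so the risk is at most $4\beta$.

Conditioning on the $g_j$ bounds the relative entropy between the outputs on neighboring samples by $J\sqrt d\,\|\sqrt{\hat\sigma}-\sqrt{\hat\sigma'}\|_2^2$. By (F3) and (5.1), this is at most $J\sqrt d\,\Gamma$. Hence $I(S;W)\le mJ\sqrt d\,\Gamma$. ∎

Call a sequence of learners, indexed by $n$, *frugal* if
$$m=o(d^{1/4}),\qquad N=o(d^{1/2}),\qquad\sup_{\rho,P}I(S;W,\mathrm{hyp})=o(m).$$
The last condition says exactly that the right-hand side of (4.1) tends to zero uniformly over instances.

**Corollary 5.2** (The staircase). *Fix $k\ge0$ and let $d^k\le D_n=o(d^{k+1})$. Every frugal sequence with hypothesis dimension at most $D_n$ has worst-case risk at least $R_k-o(1)$. Some such sequence has worst-case risk at most $R_k+o(1)$.*

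*Proof.* A frugal sequence satisfies $m\,I(S;W)+N=o(\sqrt d)$ uniformly over instances. Theorem 4.8, applied for each fixed $\varepsilon$, gives the lower bound. For the upper bound, use part 1 of Theorem 5.1 with $m=n^2$ and $\beta=n^{-1/8}$. ∎

For example, let $k\ge1$ and fix a target root-mean-square error strictly between $1/(2+2\sqrt k)$ and $1/(2+2\sqrt{k-1})$. By Theorems 4.8 and 5.1, frugal learners can reach it with $kn$ hypothesis qubits, and they need $kn-O(1)$.

### 5.2 Entanglement versus one-way communication

Fix $k\ge1$, and put $r=k$ and $\eta=1/(8k)$. Let $h\ge8k$ be a power of two, so that $b/h\le1/(4k)$. Alice receives $x^1,\dots,x^k$ and Bob receives $G^1,\dots,G^k$. They are promised that each block satisfies the inequality in (4.2) for some sign $z_i$, which is then unique. Bob must output $z_1\cdots z_k$.

**Corollary 5.3.** *This partial function has a one-way protocol with error at most $1/4$ that uses $k\log_2(2h)$ qubits. Alternatively, it can use that many EPR pairs and twice as many classical bits.*

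*There is a constant $C_k$ for which the following converse holds. Suppose that the received qubits and Bob's share of the prior entanglement total at most $k\log_2(2h)-C_k$ qubits. Then a one-way protocol with error at most $1/3$ needs $\Omega_k(\sqrt h)$ classical bits, even with public randomness.*

*Proof.* Alice sends or teleports the states $x^i/\sqrt{2h}$. Measuring $O(G^i)$ returns $z_i$ except with probability at most $b/h$. A union bound gives the first claim.

For the converse, let $W$ consist of the classical message and the public randomness. Then $I(x;W)$ is at most the length of the message. Let $\sigma(x,W)$ be the conditional state of the received qubits together with Bob's share of the entanglement. Its dimension is at most $2^{k-C_k}h^k$.

Apply Theorem 4.3 with $k-1$ queries and $\varepsilon=1/10$, and choose $C_k$ so that $2^{k-C_k}\le c$. For uniform $z$, a $(k-1)$-query kernel outputs the parity with probability exactly $1/2$. A protocol with at most $c\sqrt h$ classical bits therefore succeeds with probability at most $0.6$. ∎

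## A Auxiliary Results and Proofs

We first bound the moments of a bilinear form with matrix coefficients. Applying concentration once in each variable is the usual method for such bounds. We control the resulting cross terms with the random access code argument of [Nay99].

**Lemma A.1.** *Let $A_{jl}$, for $j,l\in[s]$, be $D\times D$ matrices with $\sum A_{jl}^\dagger A_{jl}\le M^2\mathbb 1$ and $\sum A_{jl}A_{jl}^\dagger\le M^2\mathbb 1$. Put $Y(u,v)=\sum u_jv_lA_{jl}$, where $u,v$ are independent and uniform on $\{\pm1\}^s$. For $t>0$ and $q\ge\max\{2,\log D\}$,*
$$\|Y\|_{t,q}\le t^{-1/2}\Big(\sum\|A_{jl}\|_2^2\Big)^{1/2}+CMq,$$
*where $C$ is universal.*

*Proof.* By scaling, take $M=1$. Extend $Y$ bilinearly to real vectors. Cauchy–Schwarz gives $\|Y(\alpha,\alpha')\|\le|\alpha||\alpha'|$. Thus the seminorms
$$\kappa(v)=\max_{|\alpha|\le1}\|Y(\alpha,v)\|,\qquad\kappa'(u)=\max_{|\alpha|\le1}\|Y(u,\alpha)\|$$
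are bounded by the Euclidean norm. The seminorm $F(v)=\mathbb E_u\|Y(u,v)\|_{(t)}$ satisfies $F(v)\le(\mathbb E\kappa')\,|v|$.

Apply (F1) in $u$ for fixed $v$. Then apply it in $v$ to each of $F$ and $\kappa$. This gives
$$\|Y\|_{t,q}\le\|F(v)\|_{L_q}+C\sqrt q\,\|\kappa(v)\|_{L_q}\le\mathbb E\|Y\|_{(t)}+C\sqrt q\,(\mathbb E\kappa+\mathbb E\kappa')+C^2q .$$
The first term is at most $t^{-1/2}\mathbb E\|Y\|_2\le t^{-1/2}(\sum\|A_{jl}\|_2^2)^{1/2}$. Since $\log(4D)\le2q$, and by symmetry between $\kappa$ and $\kappa'$, it remains to prove
$$\mathbb E\kappa(v)\le\sqrt{\pi\log(4D)}.\tag{A.1}$$

Consider the Hermitian dilations
$$\hat A_{jl}=\begin{pmatrix}0&A_{jl}\\A_{jl}^\dagger&0\end{pmatrix},$$
which satisfy $\sum\hat A_{jl}^2\le\mathbb 1$. For each $v$, there is a state $\omega(v)$ of dimension $2D$ such that $\kappa(v)=|y(v)|$, where
$$y_j(v)=\sum_lv_l\operatorname{Tr}[\omega(v)\hat A_{jl}].$$
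Put $\bar\omega=\mathbb E_v\,\omega(v)$. For an independent standard Gaussian vector $g$, we have $|y(v)|=\sqrt{\pi/2}\;\mathbb E_g|\langle g,y(v)\rangle|$.

Fix $g$ and put $C_l=\sum_jg_j\hat A_{jl}$. Let $Q$ be the register of dimension $4D$ that holds $\omega(v)$ and the sign of $\langle g,y(v)\rangle$. Let $X_l$ be that sign times the outcome of measuring $C_l$ on $\omega(v)$. Then
$$\mathbb E_v|\langle g,y(v)\rangle|=\sum_l\mathbb E[v_lX_l],\qquad\mathbb EX_l^2=\operatorname{Tr}[\bar\omega C_l^2].$$

Pinsker's inequality and data processing give $\mathbb E\big[(\mathbb E[v_l\mid X_l])^2\big]\le2I(v_l;Q)$. Applying Cauchy–Schwarz twice and then (F3), we obtain
$$\mathbb E_v|\langle g,y(v)\rangle|\le\sum_l\sqrt{2I(v_l;Q)\operatorname{Tr}[\bar\omega C_l^2]}\le\sqrt{2\log(4D)\sum_l\operatorname{Tr}[\bar\omega C_l^2]} .$$
The state $\bar\omega$ does not depend on $g$, and $\mathbb E_g\sum_lC_l^2=\sum\hat A_{jl}^2\le\mathbb 1$. Averaging over $g$ with Jensen's inequality proves (A.1). ∎

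*Proof of Lemma 4.4.* Put $a(G)=\|A(G)\|_{(t)}\le M$. Choose a decomposition $A=A'+A''$ with $\|A'\|\le a$ and $\|A''\|_2\le\sqrt t\,a$ for every $G$. Then $\|A''\|\le2M$.

**The part $A'$.** We have $\|\mathsf T_zA'\|\le\mathbb E_{\nu_{x,z}}a+\mathbb E_{\nu_0}a$. Jensen's inequality and (4.2) give
$$\|\mathsf T_zA'\|_{t/h,q}\le2\|a\|_{L_q}.$$

**The part $A''$.** We plant the edges one at a time. Let $\nu^s$ be defined like $\nu_{x,z}$, but with $s$ unplanted edges. Then $\nu^h=\nu_0$ and $\nu^b=\nu_{x,z}$.

To sample from $\nu^s$, choose a uniform partial matching $\tau$ with $h-s$ edges and plant its signs, obtaining $G_\tau$. Complete it with a uniform signed matching $G'$ on the remaining $s+s$ vertices.

To sample from $\nu^{s-1}$, do the same and also plant one uniformly chosen edge of $G'$. This multiplies the density of $G'$ by
$$1+\frac zs\sum_{j,l}G'_{jl}u_jv_l ,$$
where $j$ and $l$ range over the vertices not covered by $\tau$. Hence
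$$\mathbb E_{\nu^{s-1}}A''-\mathbb E_{\nu^s}A''=z\,s^{-3/2}\,\mathbb E_\tau\sum_{j,l}u_jv_lA_{jl},\qquad A_{jl}=\mathbb E_{G'}\big[\sqrt s\,G'_{jl}\,A''(G_\tau+G')\big].\tag{A.2}$$

The variables $\sqrt s\,G'_{jl}$ are orthonormal, because each edge is present with probability $1/s$ and the signs are independent. By (F5), the matrices $A_{jl}$ satisfy the assumptions of Lemma A.1 with bound $2M$, and
$$\sum_{j,l}\|A_{jl}\|_2^2\le t\,\mathbb E_{G'}\,a(G_\tau+G')^2 .$$

These matrices depend only on $\tau$ and on the coordinates of $x$ covered by $\tau$. After conditioning on both, the other coordinates of $x$ are still uniform. Lemma A.1 with parameter $t/h$ therefore bounds the conditional norm $\|\sum u_jv_lA_{jl}\|_{t/h,q}$ by
$$\sqrt h\,\big(\mathbb E_{G'}\,a(G_\tau+G')^2\big)^{1/2}+2CMq .$$

When $x$ and $\tau$ are uniform, $G_\tau+G'$ has law $\nu_0$. Since $q\ge2$, Jensen's inequality shows that the norm $\|\cdot\|_{t/h,q}$ of (A.2) is at most
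$$s^{-3/2}\big(\sqrt h\,\|a\|_{L_q}+2CMq\big).$$

Finally, $\mathsf T_zA''$ is the sum of (A.2) over $s=b+1,\dots,h$, and $\sum_{s>b}s^{-3/2}\le2/\sqrt b\le2/\sqrt{\eta h}$. Therefore
$$\|\mathsf T_zA''\|_{t/h,q}\le\frac2{\sqrt\eta}\Big(\|a\|_{L_q}+\frac{2CMq}{\sqrt h}\Big).$$
Adding the two parts proves the lemma, since $\|a\|_{L_q}=\|A\|_{t,q}$. ∎
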